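# When Independence Helps Kernelized Instrumental Regression: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In confounded kernelized bandits, the reward function is estimated with an instrument that is assumed independent of the noise. Standard estimators and minimax lower bounds use only the weaker fact that the noise has zero conditional mean. We determine how much the rest of the assumption can improve the estimate. Let the instrument be ill-posed of degree $\alpha$ on the reproducing kernel Hilbert space and of degree at least $\beta$ on all of $L^2$. If $\alpha<\beta+1/2$, then for every design the minimax risks under full independence and mean independence have ratio tending to one. This covers Sobolev and Matérn kernels with any mildly ill-posed instrument. The threshold is sharp: for $\alpha>\beta+1/2$ we construct a design in which independence gives a polynomially faster rate, and we prove that no design has a better exponent.

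## 1 Introduction

When a latent confounder affects both contexts and rewards, regressing the reward on the context gives a biased estimate. Gong and Zhang [6] address this in kernelized bandits with an instrument $Z$ that is independent of the noise $E$. Their analysis rests on an oracle inequality for instrumental variable (IV) regression. For kernel eigenvalues of order $j^{-2\nu/d}$, it gives the unconfounded squared error $n^{-2\nu/(2\nu+d)}$, up to logarithms. They also remark that independence can be weakened to $\mathbb E[E|Z]=0$ at no cost.

The inequality requires covariance operators with bounded inverses. These operators are compact, so in infinite dimensions that assumption has to be replaced, usually by a degree of ill-posedness. Under mean independence, ill-posedness is known to slow the rate [3]. That lower bound does not apply to the model of [6], because its noise depends on the instrument. Independence supplies infinitely many further moment equations, which might recover some or all of the loss. We find exactly when they can.

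**Contributions.** First, below an explicit threshold, independence improves neither the rate nor the leading constant of the minimax risk (Theorem 4.1). This holds for each fixed design, even if the noise is known to be standard Gaussian. Second, above the threshold, we give a design and an estimator that beat the mean-independence lower bound by a power of $n$ (Theorem 4.2). Third, we prove a lower bound for every design that matches this example up to logarithms (Theorem 4.3). In particular, no estimator attains the rate of [6] at any positive degree of ill-posedness.

### 1.1 Related Works

*Lower Bounds for IV Regression.* Minimax rates under mean independence are due to Hall and Horowitz [7] and Chen and Reiss [3]. They have been extended to the sup-norm [2], to kernel methods [12] and to observed covariates [17]. The reduction in [3] uses the noise $\mathbb E[f(X)|Z]-f(X)+G$ with $G$ Gaussian, whose conditional variance generally depends on $Z$. Our leading constant is a version of Pinsker's [13].

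*Independent Instruments.* Poirier [14] studies parametric efficiency under independence. Dunker et al. [4] and Dunker [5] prove nonparametric upper bounds under source conditions on a linearized operator. Loh [11] and Saengkyongam et al. [16] show that independence can identify functions that mean independence cannot. Loh also constructs indistinguishable pairs for discrete regressors and binary instruments. We know of no earlier comparison of the two nonparametric minimax risks that holds design by design.

*Techniques.* Our example uses identification through heteroskedasticity [15] and subspaces of Kashin type [8]. Our lower bounds use a covering bound on mutual information, as in [20], and a variational bound on Bayes risk, as in [21].

**Overview.** Section 2 defines the problem, Section 3 describes the constructions, and Section 4 states the theorems. The proofs are in the appendices.

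**Notations.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathbb P_X)$ or $L^2(\mathbb P_Z)$. Positive constants $c,C$ may depend on the design and on fixed parameters, but not on $n$. The relation $\simeq$ means equality up to such constants. The letter $G$ denotes a standard Gaussian independent of everything else. Throughout, $n$ is sufficiently large.

## 2 Problem Formulation

### 2.1 Regression With A Latent Confounder

A *design* consists of a law $\mathbb P_{XZ}$ and a continuous kernel $k$ on the support $\mathcal X$ of $X$. We assume that $\mathcal X$ is a compact metric space and that $k(x,x)\le1$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, and let $\mathcal B$ be its unit ball. The learner observes $n$ independent copies of $(X,Y,Z)$, where
$$Y=f(X)+E,\qquad f\in\mathcal B .$$
We compare two noise models.

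- *Mean independence:* $\mathbb E[E|Z]=0$ and $\mathbb E[E^2|Z]\le1$.
- *Full independence:* $E$ is independent of $Z$, and $E\sim N(0,1)$.

In both models the dependence between $E$ and $X$ is arbitrary. The minimax risks $\mathfrak R_n^{\rm mean}$ and $\mathfrak R_n^{\rm ind}$ are defined as
$$\inf_{\hat f}\ \sup\ \mathbb E\|\hat f-f\|^2 .$$
The supremum is over $f\in\mathcal B$ and over all laws of $(X,Z,E)$ that obey the noise model and have the given marginal $\mathbb P_{XZ}$. Clearly $\mathfrak R_n^{\rm ind}\le\mathfrak R_n^{\rm mean}$.

Estimators may use the design, and ours do. Fixing a Gaussian noise law strengthens the lower bounds, and our estimators do not rely on it.

### 2.2 Strength of the Instrument

Define $\mathcal Tg(z)=\mathbb E[g(X)|Z=z]$. Let $k(x,x')=\sum_j\mu_jb_j(x)b_j(x')$ be the Mercer expansion, with $b_j$ orthonormal in $L^2(\mathbb P_X)$.

**Assumption 2.1 (Eigenvalues).** For some $s>1/2$, $\mu_j\simeq j^{-2s}$.

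In the notation of [6], $s=\nu/d$.

**Assumption 2.2 (Ill-posedness on $\mathcal H$).** For some $\alpha\ge0$ and all $h\in\mathcal H$,
$$\|\mathcal Th\|^2\simeq\sum_jj^{-2\alpha}\langle h,b_j\rangle^2 .$$

This is the usual link condition [3].

**Assumption 2.3 (Ill-posedness on $L^2$).** For some $\beta\ge0$ and every integer $J\ge1$, there is a subspace of $L^2(\mathbb P_X)$ of dimension at most $J$ on whose orthogonal complement $\|\mathcal Tg\|\le CJ^{-\beta}\|g\|$.

A design satisfying all three assumptions has *type* $(s,\alpha,\beta)$. Assumption 2.3 always holds with $\beta=0$. If $\mathcal H$ is dense in $L^2(\mathbb P_X)$, it holds with $\beta=\alpha$, by taking the span of $b_1,\dots,b_J$. The parameter $\beta$ matters because the higher moment equations involve $f^2,f^3,\dots$, which need not be near $\mathcal H$.

## 3 Methods

### 3.1 The Reduced Form

A *prior* is a centered Gaussian law $\Pi$ on a finite-dimensional subspace of $\mathcal H$ with $\mathbb E_\Pi\|f\|_{\mathcal H}^2\le1$. For $t>0$, define its tilt and the Pinsker value by
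$$\Pi_t(df)\propto e^{-t\|\mathcal Tf\|^2/2}\,\Pi(df),\qquad \mathfrak p_n=\sup_\Pi\ \mathbb E_{\Pi_n}\|f\|^2 .$$
The covariance of $\Pi_n$ is the posterior covariance when $\mathcal Tf$ is observed in white noise of variance $1/n$. The following benchmark combines the arguments of [3, 13].

**Proposition 3.1.** Put $\kappa_0=2s/(2s+2\alpha+1)$. Under Assumptions 2.1 and 2.2,
$$cn^{-\kappa_0}\le\mathfrak R_n^{\rm mean}\le(1+o(1))\,\mathfrak p_n\le Cn^{-\kappa_0}.$$

### 3.2 Making the Noise Independent

For the lower bounds we generate
$$Y=\mathcal Tf(Z)+\sqrt{1-\eta}\,G+V .$$
Given $Z$, the variable $V$ is chosen so that $V-f(X)+\mathcal Tf(Z)$ is almost exactly $N(0,\eta)$. A coupling then makes $Y-f(X)$ exactly Gaussian and independent of $Z$.

The law of $V$ reveals information about $f$. The low frequencies of the powers of $f$ have a short description, however, and $\mathcal T$ damps their high frequencies. The quantity $\mathcal I$ below accounts for these two parts.

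**Proposition 3.2.** Fix $\eta\in(0,1)$ and $\gamma>0$, and let Assumption 2.3 hold. Let $\Pi$ be a prior whose covariance operator on $\mathcal H$ has trace at most $1-\eta$ and norm at most $\varsigma^2$, where $0<\varsigma\le n^{-\gamma}$. Let $g_1\ge g_2\ge\cdots$ be the eigenvalues of the $L^2$ covariance of $\Pi_{n/(1-\eta)}$. For every $J\ge1$ and $\lambda>0$,
$$\mathfrak R_n^{\rm ind}\ge\frac1{2\lambda}\sum_j\log(1+2\lambda g_j)-\frac{C\mathcal I}{\lambda}-\frac C{n^2},$$
where
$$\mathcal I=J\log n+n\varsigma^2(\log n)^2J^{-2\beta}\,\mathbb E_\Pi\|f\|^2 .$$

### 3.3 The Design of the Example

For $w\in\mathbb R^M$, write $|w|_M^2=M^{-1}\sum_iw_i^2$.

**Lemma 3.1.** There are absolute constants $K\in\mathbb N$ and $c_0>0$ with the following property. For every $m\ge1$ and $M=Km$, there are $v_1,\dots,v_M\in[-1,1]^m$, with all $\pm v_i$ distinct, such that every $w=(\theta^\top v_i)_{i\le M}$ satisfies

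- $|w|_M\simeq|\theta|$, with absolute constants;
- $|w_i|\ge c_0|w|_M$ for at least $5M/6$ indices $i$.

Fix $s>1/2$ and $\alpha\ge\beta\ge0$. Divide the coordinates of the sequence space $\ell^2$ into blocks $\ell=0,1,\dots$ of sizes $m=2^\ell$. Equip each block with the vectors of Lemma 3.1, and set
$$p_\ell\propto(\ell+1)^2m^{1-2s},\qquad\sum_\ell p_\ell=\tfrac12,\qquad q_\ell=m^{-2\beta},\qquad\rho_\ell=\tfrac12m^{\beta-\alpha}.$$
Generate $(X,Z)$ as follows.

1. With probability $1/2$, output $X=0$ and $Z=\circ$. Otherwise choose a block, with block $\ell$ having total probability $p_\ell$, and choose $i$ uniformly from $\{1,\dots,M\}$.
2. With probability $q_\ell$, put $Z=(\ell,i)$ and draw a sign $\xi$ with mean $\rho_\ell$. Otherwise put $Z=*$ and draw a fair sign $\xi$.
3. Put $X=\xi v_i/((\ell+1)\sqrt m)$, placed in block $\ell$.

We use the linear kernel. The support of $X$ is a sequence converging to $0$ together with its limit, so it is compact.

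On block $\ell$, any $f\in\mathcal B$ has the form $f(X)=\xi u_i$, where
$$u\in\mathcal W:=\mathcal V\cap[-1,1]^M,\qquad\mathcal V=\{(\theta^\top v_i)_i:\theta\in\mathbb R^m\}.$$
The noise has the same variance at every instrument value, which gives a quadratic equation for each $u_i$. Of the $2^M$ ways to choose roots, at most two lie in $\mathcal V$. The weak conditional mean is then needed in only two directions. Define
$$\Psi_n(m)=\min\Big\{m^{-2s},\ \ \frac{m^{2\alpha+1}}n,\ \ \frac{m^{2\alpha}}n+\frac{m^{1+\beta-s}}{\sqrt n}\Big\}.\tag{1}$$

**Algorithm 1 (Two-candidate IV regression on block $\ell$).** Let $\mathbb E_1,\mathbb E_2$ be averages over the two halves of the sample. Put $\pi=p_\ell q_\ell/M$ and $\mathbf 1_i=\mathbf 1\{Z=(\ell,i)\}$.

1. Compute $A_i=\pi^{-1}\mathbb E_1[\xi Y\mathbf 1_i]$, $B_i=\pi^{-1}\mathbb E_1[Y^2\mathbf 1_i]$ and $\hat\sigma^2=2\mathbb E_1[Y^2\mathbf 1\{Z=\circ\}]$.
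2. Define $D(w)=M^{-1}\sum_i|w_i^2-2A_iw_i+B_i-\hat\sigma^2|$.
3. Let $w^{(1)}$ minimize $D$ over $\mathcal W$. Let $w^{(2)}$ maximize $\frac{c_0^2}8|w-w^{(1)}|_M^2-D(w)$ over $\mathcal W$.
4. Compute $\tilde u_i=(\pi\rho_\ell)^{-1}\mathbb E_2[Y\mathbf 1_i]$.
5. Output the orthogonal projection $\hat u$ of $\tilde u$ onto $\{0\}$, $\mathcal V$ or $\operatorname{span}(w^{(1)},w^{(2)})$, according to whether the first, second or third term of (1) is smallest.

## 4 Risk Analysis

**Below the Threshold.** Here the additional moment equations are asymptotically worthless.

**Theorem 4.1.** For every design of type $(s,\alpha,\beta)$ with $\alpha<\beta+1/2$,
$$\lim_{n\to\infty}\frac{\mathfrak R_n^{\rm ind}}{\mathfrak p_n}=\lim_{n\to\infty}\frac{\mathfrak R_n^{\rm mean}}{\mathfrak p_n}=1 .$$
In particular, under Assumptions 2.1 and 2.2, this holds whenever $\mathcal H$ is dense in $L^2(\mathbb P_X)$, and for every kernel when $\alpha<1/2$.

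Sobolev and Matérn spaces are dense. For them, the remark in [6] that mean independence loses nothing is true down to the leading constant.

**Above the Threshold.** For $\alpha\ge\beta+1/2$, define
$$\kappa=\min\Big\{\frac s{s+\alpha},\ \ \frac s{s+\beta+1},\ \ \frac{2s+2\alpha-2\beta-1}{2s+4\alpha-2\beta}\Big\}.$$
We have $\kappa=\kappa_0$ at the threshold and $\kappa>\kappa_0$ above it (Appendix C.2).

**Theorem 4.2.** Let $s>1/2$, $\beta\ge0$ and $\alpha\ge\beta+1/2$. The design of Section 3.3 has type $(s,\alpha,\beta)$. Applying Algorithm 1 to every block gives
$$\mathbb E\|\hat f-f\|^2\le Cn^{-\kappa}(\log n)^2$$
for every $f\in\mathcal B$ and every centered noise that is independent of $Z$ and has $\mathbb EE^4\le3$.

For instance, when $(s,\alpha,\beta)=(1,1,0)$, independence improves the squared error from $n^{-2/5}$ to $n^{-1/2}$, up to logarithms. No design gains more.

**Theorem 4.3.** For every design of type $(s,\alpha,\beta)$ with $\alpha\ge\beta+1/2$,
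$$\mathfrak R_n^{\rm ind}\ge cn^{-\kappa}(\log n)^{-2\beta-2}.$$

If $\alpha>0$, then $\kappa_0<2s/(2s+1)$. Also $\kappa\le s/(s+1)<2s/(2s+1)$. Thus the exponent in [6] is unattainable, uniformly over $\mathcal B$, in every design with $\alpha>0$.

**Remark 4.1 (Bounded noise).** Replacing $E$ by $E\mathbf 1\{|E|\le\log n\}$ changes the sample with probability $o(n^{-2})$. The lower bounds therefore hold over the class of bounded, 1-subgaussian noises independent of $Z$. Dividing $Y$ by $\log n$ shows that their exponents also hold under the fixed bound $|E|\le1$.

**Remark 4.2 (Bandit data).** Let $X$ be the context, and give each arm a reward function in $\mathcal B$. When these functions coincide, the feedback does not depend on the action. Our lower bounds therefore apply to reward estimation under any adaptive policy. They are not regret bounds: a confounder shared by all arms cancels in comparisons between arms, as exploited in [9].

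## 5 Future Directions

First, at $\alpha=\beta+1/2$ we determine the exponent but not the ratio of the two risks. Second, Theorems 4.2 and 4.3 differ by logarithmic factors. Finally, Algorithm 1 uses the design and solves two nonconvex problems. We do not know whether its rate is attainable in polynomial time, or when the design is unknown.

## References

[1] K. Ball. Cube slicing in $\mathbb R^n$. *Proc. Amer. Math. Soc.*, 1986.

[2] X. Chen and T. Christensen. Optimal sup-norm rates and uniform inference on nonlinear functionals of nonparametric IV regression. *Quantitative Economics*, 2018.

[3] X. Chen and M. Reiss. On rate optimality for ill-posed inverse problems in econometrics. *Econometric Theory*, 2011.

[4] F. Dunker, J.-P. Florens, T. Hohage, J. Johannes and E. Mammen. Iterative estimation of solutions to noisy nonlinear operator equations in nonparametric instrumental regression. *J. Econometrics*, 2014.

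[5] F. Dunker. Convergence of the risk for nonparametric IV quantile regression and nonparametric IV regression with full independence. arXiv:1511.03977.

[6] X. Gong and J. Zhang. Dual instrumental method for confounded kernelized bandits. arXiv:2209.03224.

[7] P. Hall and J. Horowitz. Nonparametric methods for inference in the presence of instrumental variables. *Ann. Statist.*, 2005.

[8] B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR*, 1977.

[9] A. Krishnamurthy, Z. S. Wu and V. Syrgkanis. Semiparametric contextual bandits. *ICML*, 2018.

[10] S. Kwapień. Linear functionals invariant under measure preserving transformations. *Math. Nachr.*, 1984.

[11] I. Loh. Nonparametric identification and estimation with independent, discrete instruments. arXiv:1906.05231.

[12] D. Meunier, Z. Li, T. Christensen and A. Gretton. Nonparametric instrumental regression via kernel methods is minimax optimal. arXiv:2411.19653.

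[13] M. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.*, 1980.

[14] A. Poirier. Efficient estimation in models with independence restrictions. *J. Econometrics*, 2017.

[15] R. Rigobon. Identification through heteroskedasticity. *Rev. Econ. Stat.*, 2003.

[16] S. Saengkyongam, L. Henckel, N. Pfister and J. Peters. Exploiting independent instruments: identification and distribution generalization. *ICML*, 2022.

[17] Z. Shen, Z. Chen, D. Meunier, I. Steinwart, A. Gretton and Z. Li. Nonparametric instrumental variable regression with observed covariates. arXiv:2511.19404.

[18] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

[20] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.

[21] T. Zhang. Information-theoretic upper and lower bounds for statistical estimation. *IEEE Trans. Inf. Theory*, 2006.

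## Appendix A. The Reduced Form

Let $e_1,e_2,\dots$ be an $L^2$-orthonormal basis of the support of a prior $\Pi$. Let $\Lambda$ be the precision matrix of $\Pi$ in this basis, and put $\phi(z)=(\mathcal Te_i(z))_i$. Then $\Pi_t$ has precision
$$\Lambda+t\,\mathbb E[\phi(Z)\phi(Z)^\top].\tag{2}$$
This matrix dominates each of its two summands. Hence, for $h\sim\Pi_n$,
$$\mathbb E\|h\|_{\mathcal H}^2\le1,\qquad\operatorname{Cov}(\mathcal Th)\preceq I/n.\tag{3}$$

*Proof of Proposition 3.1.* Put $m=\lceil n^{1/(2s+2\alpha+1)}\rceil$.

*The last inequality.* Assumption 2.2 gives $|\langle h,b_j\rangle|\le Cj^\alpha\|\mathcal Th\|$. Thus $\langle h,b_j\rangle$ is a linear functional of $\mathcal Th$ with norm at most $Cj^\alpha$. By (3), its variance under $\Pi_n$ is at most $Cj^{2\alpha}/n$. The coordinates beyond $m$ contribute at most $Cm^{-2s}$ in total. Therefore $\mathfrak p_n\le C(m^{2\alpha+1}/n+m^{-2s})\le Cn^{-\kappa_0}$.

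*The first inequality.* Take $f=\tau\sum_{m<j\le2m}\pm b_j$ with $\tau^2=cm^{-2s-1}$, where $c$ is small enough that $\|f\|_{\mathcal H}\le1/2$. The model $Y=\mathcal Tf(Z)+G/2$ satisfies mean independence. Samples from neighboring sign patterns have Kullback–Leibler divergence at most $Cn\tau^2m^{-2\alpha}\le C$. Assouad's lemma [18] gives risk at least $cm\tau^2\ge cn^{-\kappa_0}$.

*The middle inequality.* Let $N=n^4$ and $\mathcal H_N=\operatorname{span}(b_1,\dots,b_N)$. For a linear map $L:\mathcal T\mathcal H_N\to\mathcal H_N$ and a prior on $\mathcal H_N$, consider
$$\mathbb E_\Pi\|L\mathcal Tf-f\|^2+\|L\|_{\rm HS}^2/n ,$$
where the Hilbert–Schmidt norm uses the $L^2$ norms. This expression is convex and coercive in $L$. It is affine in the covariance of $\Pi$, which ranges over a compact convex set. Its minimum over $L$ is the Gaussian Bayes risk $\mathbb E_{\Pi_n}\|f\|^2$. The minimax theorem gives one $L$ with value at most $\mathfrak p_n$ for all these priors. Taking rank-one priors,
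$$\sup_{f\in\mathcal B\cap\mathcal H_N}\|L\mathcal Tf-f\|^2+\|L\|_{\rm HS}^2/n\le\mathfrak p_n\le1 .$$
Extend $L$ by zero on the orthogonal complement of its domain. We have $\|L\|_{\rm op}\le\sqrt n$, and every $f\in\mathcal B$ is within $Cn^{-2}$ of $\mathcal B\cap\mathcal H_N$. So the bound $\mathfrak p_n$ holds on all of $\mathcal B$ with an additional $O(n^{-3/2})$.

Write $Lg=\mathbb E[g(Z)\psi(Z)]$, where $\psi$ takes values in $\mathcal H_N$ and $\mathbb E\|\psi(Z)\|^2=\|L\|_{\rm HS}^2$. Given a pilot $\tilde f\in\mathcal B$ and $n'$ fresh observations, set
$$\hat f=L\mathcal T\tilde f+\frac1{n'}\sum_i\big(Y_i-\tilde f(X_i)\big)\psi(Z_i).$$
Conditionally on the pilot, its mean is $L\mathcal Tf$ and its total variance is at most $(1+\|f-\tilde f\|_\infty)^2\|L\|_{\rm HS}^2/n'$.

With $\tilde f=0$, this estimator is uniformly consistent in $L^2$. Use that version on $\lceil\sqrt n\rceil$ observations and project it onto $\mathcal B$ to obtain the pilot. For $h\in2\mathcal B$ and any $r$,
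$$\|h\|_\infty\le C_r\|h\|+2\sup_x\Big(\sum_{j>r}\mu_jb_j(x)^2\Big)^{1/2}.$$
The last term tends to zero as $r\to\infty$, by Mercer's theorem. Thus $\mathbb E\|f-\tilde f\|_\infty^2\to0$ uniformly over the model. The remaining observations then give risk at most $(1+o(1))\mathfrak p_n+O(n^{-3/2})$. The remainder is negligible by the first inequality. ∎

## Appendix B. Independent Noise

### B.1 Compensation lemmas

**Lemma B.1.** Fix $\eta\in(0,1)$ and an integer $R\ge2$, and let $\epsilon$ be sufficiently small. To the law of any variable $F$ with $|F|\le\epsilon$ one can assign a density $q_F$, depending continuously on its first $R$ moments, such that:

1. If $V\sim q_F$ is independent of $F$, then $V-F+\mathbb EF$ is within $C\epsilon^{R+1}$ of $N(0,\eta)$ in total variation.
2. For any two such variables,
$$\mathrm{KL}(q_F\|q_{F'})\le C\epsilon^4\sum_{j=1}^R\big(\mathbb E(F/\epsilon)^j-\mathbb E(F'/\epsilon)^j\big)^2 .$$

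*Proof.* Put $H=F-\mathbb EF$, and define $a_r$ by the formal series $\sum_ra_rt^r=1/\mathbb Ee^{tH}$. Then $a_0=1$ and $a_1=0$. By scaling, $a_r$ equals $\epsilon^r$ times a fixed polynomial in the numbers $\mathbb E(F/\epsilon)^j\in[-1,1]$, $j\le r$. For $2\le r\le R$, it follows that
$$|a_r|\le C\epsilon^r,\qquad|a_r-a_r'|\le C\epsilon^2\sum_{j\le R}\big|\mathbb E(F/\epsilon)^j-\mathbb E(F'/\epsilon)^j\big|.\tag{4}$$

Let $\varphi$ be the $N(0,\eta)$ density, and put $\tilde q=\sum_{r=0}^Ra_r\varphi^{(r)}$. Taylor's formula in $L^1(\mathbb R)$ gives
$$\Big\|\mathbb E\varphi^{(r)}(\cdot+H)-\sum_{j=0}^{R-r}\frac{\mathbb EH^j}{j!}\varphi^{(r+j)}\Big\|_1\le C\epsilon^{R-r+1}.$$
Multiply by $a_r$ and sum over $r$. By the definition of the $a_r$, all derivatives of positive order cancel. Hence $\|\mathbb E\tilde q(\cdot+H)-\varphi\|_1\le C\epsilon^{R+1}$.

To obtain a nonnegative function, let $\Omega=[-\epsilon^{-1/2},\epsilon^{-1/2}]$ and set
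$$\chi_r=\varphi^{(r)}\mathbf 1_\Omega-\varphi\int_\Omega\varphi^{(r)},\qquad q_F=\varphi+\sum_{r=2}^Ra_r\chi_r .$$
The ratio $\varphi^{(r)}/\varphi$ is a polynomial of degree $r$, and $\int\varphi^{(r)}=0$. Consequently
$$\int\chi_r=0,\qquad|\chi_r|\le C\epsilon^{-r/2}\varphi,\qquad\int\chi_r^2/\varphi\le C,\qquad\|\chi_r-\varphi^{(r)}\|_1\le C\epsilon^{R+1}.$$
For small $\epsilon$, $q_F$ is therefore a density with $q_F\ge\varphi/2$ and $\|q_F-\tilde q\|_1\le C\epsilon^{R+1}$. Since $V-H$ has density $\mathbb Eq_F(\cdot+H)$, part 1 follows. Part 2 follows from (4) and
$$\mathrm{KL}(q_F\|q_{F'})\le2\int(q_F-q_{F'})^2/\varphi\le C\sum_{r=2}^R(a_r-a_r')^2 .\qquad∎$$

**Lemma B.2.** Let $f,\bar f$ be bounded, and put $H=\bar f(X)-\mathcal T\bar f(Z)$. Suppose that the conditional law of $W-H$ given $Z$ is within $\delta$ of $N(0,\eta)$ in total variation. Let $Y=\mathcal Tf(Z)+\sqrt{1-\eta}\,G+W$. On an enlarged probability space, there is $E\sim N(0,1)$, independent of $Z$, with
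$$\mathbb P(Y\ne f(X)+E)\le\delta+C\|f-\bar f\|_{L^1(\mathbb P_X)}.$$

*Proof.* The variables $E'=Y-f(X)$ and $\sqrt{1-\eta}\,G+W-H$ differ by a function of $(X,Z)$ with mean absolute value at most $2\|f-\bar f\|_{L^1}$. Given $(X,Z,W)$, both are Gaussian with variance $1-\eta$. So, on average over $Z$, the conditional density $p_Z$ of $E'$ is within total variation $\delta+C\|f-\bar f\|_{L^1}$ of the standard normal density $p$.

Set $E=E'$ with probability $\min\{1,p(E')/p_Z(E')\}$. Otherwise draw $E$ from the density proportional to $(p-p_Z)_+$. Given $Z$, the result has density $p$, and the probability of a redraw equals the total variation distance. ∎

### B.2 Proof of Proposition 3.2

*Step 1: construction.* Put $\epsilon=\varsigma\log n$ and $R=2+\lceil6/\gamma\rceil$, so that $\epsilon^{R+1}\le n^{-3}$. Draw $f\sim\Pi$, and let $\bar f$ be $f$ clipped to $[-\epsilon,\epsilon]$. Since $k(x,x)\le1$, each $f(x)$ is a centered Gaussian with variance at most $\varsigma^2$. Thus
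$$\mathbb E_\Pi\|f-\bar f\|_{L^1}\le n^{-4}.\tag{5}$$

For each observation, draw $V_i$ from the density that Lemma B.1 assigns to the law of $\bar f(X)$ given $Z=Z_i$. Given $f$ and $Z_i$, this draw is independent of everything else. Set
$$\tilde Y_i=\mathcal Tf(Z_i)+\sqrt{1-\eta}\,G_i,\qquad Y_i=\tilde Y_i+V_i .$$
By Lemma B.2, this sample can be coupled with one from the full independence model so that they differ with probability $O(n^{-2})$, averaged over $f$.

We may restrict to estimators with $\|\hat f\|\le1$, whose loss on $\mathcal B$ is at most $4$. Gaussian concentration gives
$$\mathbb E_\Pi\big[(1+\|f\|_{\mathcal H})^2\mathbf 1\{f\notin\mathcal B\}\big]\le Ce^{-c/\varsigma^2}.$$
Hence $\mathfrak R_n^{\rm ind}$ is at least the Bayes risk of our experiment minus $Cn^{-2}$. That risk can only decrease if we reveal both $\mathcal D=(X_i,Z_i,\tilde Y_i)_{i\le n}$ and $\mathbf V=(V_i)_{i\le n}$.

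*Step 2: the information in $\mathbf V$.* Put $w=\bar f/\epsilon$. For $j=1,\dots,R$, project the power $w^j$ onto the subspace of Assumption 2.3. Round each projection to a $1/n$-net of the unit ball of that subspace. The resulting label $S=S(f)$ takes at most $(3n)^{RJ}$ values.

Let $f'$ be a conditionally independent copy of $f$ given $S$, and define $w'$ from $f'$ in the same way. Since $\|w^j\|\le\|f\|/\epsilon$,
$$\|\mathcal T(w^j-w'^j)\|\le\frac2n+CJ^{-\beta}\,\frac{\|f\|+\|f'\|}\epsilon .$$
Write $\mathbf Z=(Z_i)_{i\le n}$. The chain rule, convexity of the divergence and Lemma B.1 give
$$I(f;\mathbf V|\mathbf Z)\le RJ\log(3n)+Cn\epsilon^4\sum_{j\le R}\mathbb E\|\mathcal T(w^j-w'^j)\|^2\le C\mathcal I .$$
Given $(f,\mathbf Z)$, the vector $\mathbf V$ is independent of $\mathcal D$. Therefore $I(f;\mathbf V|\mathcal D)\le I(f;\mathbf V|\mathbf Z)\le C\mathcal I$.

*Step 3: the Bayes risk.* Given $\mathcal D$, the posterior is Gaussian with precision
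$$\Lambda_{\mathbf Z}=\Lambda+\frac1{1-\eta}\sum_i\phi(Z_i)\phi(Z_i)^\top .$$
For every fixed $g\in L^2(\mathbb P_X)$, a Gaussian integral gives
$$\mathbb E\big[e^{-\lambda\|f-g\|^2}\big|\mathcal D\big]\le\det(I+2\lambda\Lambda_{\mathbf Z}^{-1})^{-1/2}.$$
Apply the Donsker–Varadhan inequality $\mathbb E_QF\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^F$. Take $Q$ to be the posterior given $(\mathcal D,\mathbf V)$, $P$ the posterior given $\mathcal D$, and $F=-\lambda\|f-\hat f\|^2$. Averaging over the data yields
$$\lambda\,\mathbb E\|f-\hat f\|^2\ge\tfrac12\mathbb E\log\det(I+2\lambda\Lambda_{\mathbf Z}^{-1})-I(f;\mathbf V|\mathcal D).$$
The function $x\mapsto\log(1+2\lambda/x)$ is convex on $(0,\infty)$, so its trace is convex on positive definite matrices. By Jensen's inequality we may replace $\Lambda_{\mathbf Z}$ by its mean. By (2), that mean is the precision of $\Pi_{n/(1-\eta)}$. ∎

## Appendix C. Lower Bounds

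### C.1 Proof of Theorem 4.1

By Proposition 3.1, it suffices to show that $\liminf\mathfrak R_n^{\rm ind}/\mathfrak p_n\ge1$. Put $m=n^{1/(2s+2\alpha+1)}$ and $r=\lceil m/\log n\rceil$. Then $\mathfrak p_n\simeq m^{-2s}$. Choose a prior $\Pi$ such that the $L^2$ covariance $\Gamma$ of $\Pi_n$ has trace at least $(1-1/n)\mathfrak p_n$.

*Step 1: parts of low rank are negligible.* Suppose that $0\preceq\Delta\preceq\Gamma$ and $\operatorname{rank}\Delta\le2r$, and let $h\sim N(0,\Delta)$. By (3), $\mathbb E\|h\|_{\mathcal H}^2\le1$ and $\mathbb E\|\mathcal Th\|^2\le2r/n$. Hölder's inequality in the basis $(b_j)$ gives
$$\operatorname{tr}\Delta\le C\big(\mathbb E\|\mathcal Th\|^2\big)^{\frac s{s+\alpha}}\big(\mathbb E\|h\|_{\mathcal H}^2\big)^{\frac\alpha{s+\alpha}}\le C(r/n)^{\frac s{s+\alpha}}=o(\mathfrak p_n).\tag{6}$$

*Step 2: flattening the prior.* Condition $\Pi$ on the vanishing of at most $2r$ linear functionals: the coordinates $\langle f,b_j\rangle$ for $j\le r$, and the coordinates along the top $r$ eigenvectors of its covariance on $\mathcal H$. Call the result $\Pi'$.

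Conditioning decreases a Gaussian covariance. So the covariance of $\Pi'$ on $\mathcal H$ has trace at most $1$ and norm at most $1/r$. Also $\mathbb E_{\Pi'}\|f\|^2\le Cr^{-2s}$.

Conditioning commutes with tilting. The covariance $\Gamma'$ of $\Pi'_n$ therefore satisfies $\Gamma'\preceq\Gamma$ and $\operatorname{rank}(\Gamma-\Gamma')\le2r$. Apply (6) to $\Gamma-\Gamma'$, and then to the part of $\Gamma'$ on its top $r$ eigenvectors. The remaining eigenvalues of $\Gamma'$ sum to $(1-o(1))\mathfrak p_n$, and each is at most $\mathfrak p_n/r$.

*Step 3: conclusion.* Fix $\eta\in(0,1)$. Apply Proposition 3.2 to the law of $\sqrt{1-\eta}\,f$ with $f\sim\Pi'$. By (2), the $g_j$ are the eigenvalues of $(1-\eta)\Gamma'$. Take
$$\varsigma^2=\frac1r,\qquad\lambda=\frac r{\mathfrak p_n\log n},\qquad J=\Big\lceil\frac m{(\log n)^4}\Big\rceil .$$
For $j>r$ we have $2\lambda g_j\le2/\log n$. The first term of the proposition is thus at least $(1-\eta-o(1))\mathfrak p_n$. Moreover,
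$$\frac{\mathcal I}\lambda\le C\,\frac{\mathfrak p_n(\log n)^2}m\Big(\frac m{(\log n)^3}+m^{2\alpha-2\beta}(\log n)^C\Big)=o(\mathfrak p_n),$$
because $2\alpha-2\beta<1$. Let $n\to\infty$ and then $\eta\to0$. ∎

### C.2 The exponent

Up to a factor of two, $\Psi_n$ is the maximum of
$$\Psi'_n(m)=\min\Big\{m^{-2s},\frac{m^{2\alpha}}n\Big\},\qquad\Psi''_n(m)=\min\Big\{m^{-2s},\frac{m^{2\alpha+1}}n,\frac{m^{1+\beta-s}}{\sqrt n}\Big\}.$$
The supremum of $\Psi_n'$ is $n^{-s/(s+\alpha)}$. The third term of $\Psi_n''$ is smallest exactly on the interval from
$$m_-=n^{1/(2s+4\alpha-2\beta)}\qquad\text{to}\qquad m_+=n^{1/(2s+2\beta+2)},$$
which is nonempty when $\alpha\ge\beta+1/2$. The function $\Psi_n''$ increases before this interval, is monotone on it, and decreases after it. Its supremum is therefore the larger of $m_-^{2\alpha+1}/n$ and $m_+^{-2s}$. This proves
$$\sup_{m\ge1}\Psi_n(m)\simeq n^{-\kappa}.\tag{7}$$
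At the threshold, $m_-=m_+=n^{1/(2s+2\alpha+1)}$. Above it, $m_-$ is a smaller power of $n$ and $m_+$ is a larger one. Together with $s/(s+\alpha)>\kappa_0$, this gives the comparison of $\kappa$ and $\kappa_0$ stated in Section 4.

### C.3 Proof of Theorem 4.3

Take $\eta=1/2$. Let $\Pi^{m,\tau}$ be the law of $\tau\sum_{m<j\le2m}G_jb_j$. Its covariance on $\mathcal H$ has norm at most $\varsigma^2:=Cm^{2s}\tau^2$ and trace at most $m\varsigma^2$.

*The bound from $\Psi''_n$.* Let $m$ be $\lceil m_-\rceil$ or $\lceil m_+\rceil$, and set
$$m\tau^2=\Psi_n''(m)(\log n)^{-2\beta-2}.$$
The first term of $\Psi_n''$ ensures $m\varsigma^2\le1/2$, so Proposition 3.2 applies. The second ensures
$$g_j\ge(\tau^{-2}+Cnm^{-2\alpha})^{-1}\ge\tau^2/2\qquad(j\le m).$$
With $J=\lceil m/(\log n)^2\rceil$, the third ensures
$$\mathcal I\le\frac{Cm}{\log n}+Cnm^{2s-1-2\beta}(m\tau^2)^2(\log n)^{4\beta+2}=o(m).$$
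Taking $\lambda=\tau^{-2}$ gives $\mathfrak R_n^{\rm ind}\ge cm\tau^2$.

*The bound from $\Psi_n'$.* Let $m=\lceil n^{1/(2s+2\alpha)}\rceil$ and $\tau^2=cm^{-2s-1}$ with $c$ small. Define $\epsilon$, $R$ and the clipping as in Appendix B.2. By the law of large numbers and (5), a draw $h\sim\Pi^{m,\tau}$ satisfies, with positive probability,
$$h\in\mathcal B,\qquad\|h\|^2\simeq m^{-2s},\qquad n\|\mathcal Th\|^2\le C,\qquad\|h-\bar h\|_{L^1}\le n^{-3}.$$
Fix such an $h$, and put $H=\bar h(X)-\mathcal T\bar h(Z)$.

We construct $U$ with $|U|\le2\epsilon$ such that $U$ and $U+H$ have the same law given $Z$. This is a randomized analogue of Kwapień's coboundary theorem [10], and it uses the two-point decomposition from Skorokhod embedding.

Work conditionally on $Z$. If $H=0$, put $U=0$. Otherwise draw $H'$ from the part of the law of $H$ with the opposite sign, weighted by absolute value. Let $U$ be uniform between $0$ and $H'$. Since $H$ is centered, the two weighted laws have the same normalizing constant. Hence, given the unordered pair $\{H,H'\}=\{-x,y\}$ with $x,y>0$, there are two cases.

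- With probability $x/(x+y)$, $H=y$. Then $U$ is uniform on $[-x,0]$ and $U+H$ is uniform on $[y-x,y]$.
- With probability $y/(x+y)$, $H=-x$. Then $U$ is uniform on $[0,y]$ and $U+H$ is uniform on $[-x,y-x]$.

Both $U$ and $U+H$ are therefore uniform on $[-x,y]$, as required.

Apply Lemma B.1, with bound $2\epsilon$, to the law of $U$ given $Z$. Draw $V$ from the resulting density, independently of the other variables given $Z$. Put $W=V-U+\mathbb E[U|Z]$. Given $Z$, both $W$ and $W-H$ are within $Cn^{-3}$ of $N(0,1/2)$ in total variation.

For $f\in\{0,h\}$, generate $Y=\mathcal Tf(Z)+G/\sqrt2+W$. By Lemma B.2, each of the two samples is within $O(n^{-2})$ in total variation of a sample from the full independence model with function $f$. The law of $(X,Z,W)$ is the same in both. Their divergence is thus at most $n\|\mathcal Th\|^2\le C$. The two-point bound [18] gives
$$\mathfrak R_n^{\rm ind}\ge c\|h\|^2\ge cn^{-s/(s+\alpha)}.$$
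Combining the two parts with Appendix C.2 proves the theorem. ∎

## Appendix D. The Example

### D.1 Proof of Lemma 3.1

Choose all entries of the $v_i$ independently and uniformly from $[-1,1]$. The points $\pm v_i$ are almost surely distinct. We use two published facts.

- For $M\ge m$, the matrix with rows $v_i$ has norm at most $C_0\sqrt M$ with probability at least $3/4$, where $C_0\ge1$ is absolute [19, Theorem 4.4.5].
- Hyperplane sections of the unit cube have volume at most $\sqrt2$ [1]. Hence $\mathbb P(|\theta^\top v_i|\le t)\le\sqrt2\,t$ for unit $\theta$.

Put $t=2^{-25}$. For a fixed unit vector $\theta$, the probability that at least $M/12$ indices have $|\theta^\top v_i|\le t$ is at most $2^M(\sqrt2t)^{M/12}\le2^{-M}$. Take a $t/(8C_0)$-net of the sphere with at most $(24C_0/t)^m$ points. For large $K$, with positive probability the norm bound holds and no net point has that many small coordinates.

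By the norm bound, moving from a unit vector to its nearest net point changes at most $M/16$ coordinates by more than $t/2$. So every unit $\theta$ has $|\theta^\top v_i|\ge t/2$ for at least $5M/6$ indices. Together with the norm bound, this proves both claims. ∎

### D.2 Two candidates suffice

**Lemma D.1.** In Algorithm 1, every $u\in\mathcal W$ satisfies
$$\min_{j=1,2}|u-w^{(j)}|_M^2\le20D(u)/c_0^2 .$$

*Proof.* Put $x=|u-w^{(1)}|_M$, $y=|u-w^{(2)}|_M$ and $z=|w^{(1)}-w^{(2)}|_M$. The choice of the two candidates gives $D(w^{(1)})\le D(u)$ and
$$0\le D(w^{(2)})\le D(u)+\frac{c_0^2}8(z^2-x^2)\le D(u)+\frac{c_0^2}4yz,\tag{8}$$
where the last step uses $z-x\le y$.

Suppose that $xyz>0$. A monic quadratic $P$ and distinct reals $t_1,t_2,t_3$ satisfy
$$\sum_j\frac{P(t_j)}{\prod_{l\ne j}(t_j-t_l)}=1 .$$
At least $M/2$ indices satisfy the coordinate bound of Lemma 3.1 for all three differences among $u,w^{(1)},w^{(2)}$. Apply the identity at each such index to the quadratic appearing in $D$. Taking absolute values and averaging,
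$$\frac{c_0^2}2\le\frac{D(u)}{xy}+\frac{D(w^{(1)})}{xz}+\frac{D(w^{(2)})}{yz}\le\frac{3D(u)}{\min(x,y,z)^2}+\frac{c_0^2}4 .$$
Thus $\min(x,y,z)^2\le12D(u)/c_0^2$, which also holds when $xyz=0$. If the minimum is $x$ or $y$, we are done. If it is $z$, then (8) gives $x^2\le z^2+8D(u)/c_0^2\le20D(u)/c_0^2$. ∎

### D.3 Proof of Theorem 4.2

*The type of the design.* The second moment operator of $X$ is block diagonal. By Lemma 3.1, its eigenvalues on block $\ell$ are of order $p_\ell/((\ell+1)^2m)\simeq m^{-2s}$. Enumerating them block by block gives Assumption 2.1.

Let $h\in\mathcal H$, and let its part $h_\ell$ on block $\ell$ be represented by $u\in\mathcal V$. Then $\|h_\ell\|^2=p_\ell|u|_M^2$ and $\mathcal Th(\ell,i)=\rho_\ell u_i$, while $\mathcal Th$ vanishes at $\circ$ and $*$. Hence
$$\|\mathcal Th\|^2=\sum_\ell q_\ell\rho_\ell^2\|h_\ell\|^2=\tfrac14\sum_\ell2^{-2\alpha\ell}\|h_\ell\|^2,$$
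which is Assumption 2.2.

Now let $g\in L^2(\mathbb P_X)$ vanish at $0$ and on the blocks below $\ell_0$, and suppose that $\mathbb E[g(X)\mathbf 1\{Z=*\}]=0$. These are at most $2K2^{\ell_0}$ linear conditions. All sign probabilities lie in $[1/4,3/4]$, so $\mathbb P(Z\ne*|X)\le3q_\ell$ on block $\ell$. By Jensen's inequality,
$$\|\mathcal Tg\|^2\le\mathbb E[g(X)^2\mathbf 1\{Z\ne*\}]\le3\cdot2^{-2\beta\ell_0}\|g\|^2 .$$
This gives Assumption 2.3 for $J\ge2K$. For smaller $J$, use $\|\mathcal T\|_{\rm op}\le1$.

*The risk on one block.* Let $u$ represent the true function on block $\ell$. Independence of $E$ and $Z$ gives
$$\mathbb E[u_i^2-2A_iu_i+B_i-\hat\sigma^2]=\mathbb E[E^2|Z=(\ell,i)]-\mathbb E[E^2|Z=\circ]=0 .$$
Since $\mathbb E[Y^4|Z]\le C$, the variance of this expression is at most $C/(n\pi)$. Therefore $\mathbb ED(u)\le C(n\pi)^{-1/2}$.

The vector $\tilde u$ is unbiased for $u$ and independent of the two candidates. Each observation contributes to at most one of its coordinates, so
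$$\operatorname{Cov}(\tilde u)\preceq\frac C{n\pi\rho_\ell^2}\,I .$$
Projecting onto a subspace of dimension $r$ thus contributes a variance of at most
$$\frac{Cp_\ell r}{Mn\pi\rho_\ell^2}\le\frac{Crm^{2\alpha}}n$$
to the block risk $p_\ell\,\mathbb E|\hat u-u|_M^2$. The three choices in Algorithm 1 give the following bounds.

- Projection onto $\{0\}$ has risk at most $Cm^{-2s}$.
- Projection onto $\mathcal V$ is unbiased and has risk at most $Cm^{2\alpha+1}/n$.
- Projection onto the span of the candidates has variance at most $Cm^{2\alpha}/n$. By Lemma D.1, its expected squared bias is at most
$$Cp_\ell(n\pi)^{-1/2}\le C(\ell+1)\,m^{1+\beta-s}/\sqrt n .$$

The block risk is therefore at most $C(\ell+1)\Psi_n(2^\ell)$.

*Summing the blocks.* By (7), the blocks with $2^\ell\le n$ contribute at most $Cn^{-\kappa}(\log n)^2$. On the remaining blocks the algorithm returns zero, and their total contribution is at most $Cn^{-2s}\le Cn^{-\kappa}$. ∎
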